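# A least-squares proof of the QCR theorem for constrained quadratic 0-1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(QP)$ be a quadratic 0-1 minimization problem with linear equality constraints. The QCR method of Billionnet, Elloumi and Plateau makes its objective convex by adding terms that vanish at all feasible points. Their theorem states that the supremum of the resulting continuous bounds is the value of a semidefinite relaxation, and that an optimal dual solution of this relaxation gives a best reformulation. We give a short, self-contained proof. It replaces the duality theorems of the earlier proofs by one least-squares problem, whose rescaled residual is the vector of reformulation parameters. No constraint qualification is needed. A three-variable example shows that the supremum is not always attained. It is attained when the feasible 0-1 points affinely span the solution set of the equations.

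**Keywords:** Quadratic 0-1 programming, Convex reformulation, Semidefinite programming, Least squares.

## 1 Introduction

We study the problem

$$(QP):\quad \text{Min}\ \left\{g(x)=x^tQx+c^tx \;:\; Ax=b,\ x\in\{0,1\}^n\right\},$$

whose data are a symmetric matrix $Q\in\mathbb R^{n\times n}$, a matrix $A\in\mathbb R^{m\times n}$, and vectors $c\in\mathbb R^n$ and $b\in\mathbb R^m$. The densest $k$-subgraph, graph bisection and task allocation problems all have this form.

If $g$ is replaced by a convex function with the same values at the feasible points, then $(QP)$ can be solved by branch-and-bound on its continuous relaxation. Hammer and Rubin [8] obtained such a function by an eigenvalue shift. Billionnet and Elloumi [1] optimized the diagonal perturbation in the unconstrained case. The QCR method of Billionnet, Elloumi and Plateau [4] also uses the products of the equations with the variables. The main theorem of [4] identifies the best bound in this family with the value of a semidefinite relaxation.

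The proof in [4] passes through five auxiliary programs. It uses Lagrangian duality for convex programs, two results of Lemaréchal and Oustry [10], and the absence of a semidefinite duality gap. Related equivalences between Lagrangian and semidefinite bounds appear in [6, 12]. The method was later extended to wider classes of problems [2, 3, 5, 7], and the proofs in [3, 5, 7] are organized as two opposite inequalities.

The shortest route to the theorem that we can assemble from the literature has three ingredients:

- A dual feasible solution gives a convex reformulation with at least the same bound (see, for instance, Hu and Xu [9, Section 2.2]).
- No convex reformulation has a bound above the semidefinite value (see [3, 5]).
- The dual is strictly feasible, so the strong duality theorem of semidefinite programming closes the gap (see [7, Proposition 1], [9, Section 2.1] and [13, Theorem 6.3.1]).

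The first two take a few lines, and we keep them. The substance of the theorem is the existence of good parameters, and this is left to the duality theorem quoted in the third.

In this paper we obtain these parameters directly. We choose a target below the semidefinite value, and try to reach the target and satisfy the equations in the least-squares sense. The residual cannot be zero, and after rescaling it gives a convex reformulation whose bound is at least the target. The whole proof uses only elementary properties of positive semidefinite matrices and the existence of a minimum on a compact set.

The device itself is classical. It is the nearest-point argument behind the separation theorem, and reading multipliers from residuals is the idea of McShane's proof of the multiplier rule [11]. Our contribution is to apply it directly to the QCR problem. There, the existence of a nearest point follows from a one-line inequality, and the general duality theory can be left out.

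Section 2 states and proves the theorem. Section 3, which is not needed for that proof, gives a sufficient condition for optimal parameters to exist. Section 4 concludes.

## 2 The QCR theorem

Put $\mathcal F=\{x\in\{0,1\}^n: Ax=b\}$ and $\overline{\mathcal F}=\{x\in[0,1]^n: Ax=b\}$. We write $e$ for the all-ones vector and $v(P)$ for the value of a problem $(P)$. Vectors, matrices and tuples of these carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm.

For $\alpha\in\mathbb R^{m\times n}$ and $u\in\mathbb R^n$, the function

$$g_{\alpha,u}(x)=g(x)+(\alpha x)^t(Ax-b)+\sum_{i=1}^n u_i(x_i^2-x_i)=x^tQ_{\alpha,u}x+c_{\alpha,u}^tx$$

agrees with $g$ on $\mathcal F$. Here

$$Q_{\alpha,u}=Q+\tfrac12(\alpha^tA+A^t\alpha)+\mathrm{Diag}(u),\qquad c_{\alpha,u}=c-\alpha^tb-u.$$

The search for the convex reformulation with the best continuous bound is the problem

$$(C):\quad \sup_{\alpha,u\,:\ Q_{\alpha,u}\succeq0}\ \ \min_{x\in\overline{\mathcal F}}\ g_{\alpha,u}(x).$$

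It is written with a maximum in [4]. The example at the end of this section shows that a supremum is required.

Let $K$ be the closed convex set of symmetric matrices

$$Y=\begin{pmatrix}1&x^t\\ x&X\end{pmatrix}\succeq0.$$

By the Schur complement, this condition is equivalent to $X-xx^t\succeq0$. The semidefinite relaxation of $(QP)$ is

$$(SDQP)\quad\left\{\begin{array}{llr}
\text{Min}& f(Y)=c^tx+\langle Q,X\rangle&\\
\text{s.t.}& \mathrm{diag}(X)-x=0&\qquad(1)\\
& AX-bx^t=0&\qquad(2)\\
& Ax-b=0&\qquad(3)\\
& Y\in K.&
\end{array}\right.$$

Attach multipliers $u$, $\alpha$ and $\beta\in\mathbb R^m$ to (1), (2) and (3), respectively, and set

$$w=(u,\alpha,\beta),\qquad R(Y)=\big(\mathrm{diag}(X)-x,\ AX-bx^t,\ Ax-b\big),$$

$$z_w(x)=g_{\alpha,u}(x)+\beta^t(Ax-b).$$

For all $w$ and all $Y\in K$ we have

$$f(Y)+\langle w,R(Y)\rangle=z_w(x)+\langle Q_{\alpha,u},\,X-xx^t\rangle, \tag{4}$$

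since both sides equal $\langle Q_{\alpha,u},X\rangle+c_{\alpha,u}^tx+\beta^t(Ax-b)$. The semidefinite dual of $(SDQP)$ is, by definition,

$$(D):\quad \sup_{w,r}\ \left\{r\;:\;M(w,r)=\begin{pmatrix}-\beta^tb-r&\frac12(c_{\alpha,u}+A^t\beta)^t\\[2pt] \frac12(c_{\alpha,u}+A^t\beta)&Q_{\alpha,u}\end{pmatrix}\succeq0\right\}.$$

The quadratic form of $M(w,r)$ takes the value $z_w(x)-r$ at the vector $(1,x)$, and the multiples of these vectors are dense in $\mathbb R^{n+1}$. Hence

$$(w,r)\text{ is feasible for }(D)\iff z_w(x)\ge r\ \text{ for all }x\in\mathbb R^n. \tag{5}$$

**Theorem 1** (Billionnet, Elloumi and Plateau [4]). *Suppose that $(SDQP)$ is feasible, as it is whenever $(QP)$ is feasible. Then*

$$v(C)=v(SDQP)=v(D).$$

*Moreover, in any optimal solution of $(D)$, the multipliers $u^*$ of (1) and $\alpha^*$ of (2) form an optimal solution of $(C)$.*

*Proof.* We show that $v(D)\le v(C)\le v(SDQP)\le v(D)$.

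*Step 1: $v(D)\le v(C)$.* Let $(w,r)$ be feasible for $(D)$. Then $Q_{\alpha,u}\succeq0$, because it is a principal block of $M(w,r)$. On $\overline{\mathcal F}$ we have $g_{\alpha,u}=z_w\ge r$ by (5).

*Step 2: $v(C)\le v(SDQP)$.* Let $Q_{\alpha,u}\succeq0$ and let $Y$ be feasible for $(SDQP)$. Then $Ax=b$ and $x_i=X_{ii}\ge x_i^2$, so $x\in\overline{\mathcal F}$. The inner product of two positive semidefinite matrices is nonnegative, so (4) gives $f(Y)\ge g_{\alpha,u}(x)$.

*Step 3: $v(SDQP)\le v(D)$.* Fix a real number $r<v(SDQP)$. Consider the affine map $\Phi(Y)=(f(Y)-r,\ R(Y))$ and the least-squares problem

$$\text{Min}\ \left\{\|\Phi(Y)\|^2 : Y\in K\right\}.$$

On $K$ we have $2x_i\le1+x_i^2\le1+X_{ii}$, and therefore

$$X_{ii}\le1+2(X_{ii}-x_i)\le1+2\|R(Y)\|. \tag{6}$$

No entry of a positive semidefinite matrix exceeds the largest diagonal entry in absolute value. So the sublevel sets of $\|\Phi\|$ in $K$ are compact, and the minimum is attained at some $Y^0$.

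Let $p=\Phi(Y^0)$, and write $p=(s,q)$ with $s\in\mathbb R$. We have $p\ne0$, since otherwise $Y^0$ would be feasible for $(SDQP)$ with value $r$. For $Y\in K$ and $0<\varepsilon\le1$, the matrix $Y^0+\varepsilon(Y-Y^0)$ lies in $K$, so

$$\|p+\varepsilon(\Phi(Y)-p)\|^2\ge\|p\|^2.$$

Expanding, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\langle p,\Phi(Y)\rangle\ge\|p\|^2$. Thus

$$s\,(f(Y)-r)+\langle q,R(Y)\rangle>0\qquad\text{for all }Y\in K. \tag{7}$$

First apply (7) to a feasible solution of $(SDQP)$. There $R(Y)=0$ and $f(Y)>r$, so $s>0$. Now put $w=q/s$ and apply (7) with any $x\in\mathbb R^n$ and $X=xx^t$. By (4), it says that $z_w(x)>r$. So $(w,r)$ is feasible for $(D)$ by (5). Since $r<v(SDQP)$ was arbitrary, the three values are equal.

Finally, if $(w^*,r^*)$ is optimal for $(D)$, Step 1 shows that $g_{\alpha^*,u^*}$ is convex and that its minimum on $\overline{\mathcal F}$ is at least $r^*=v(C)$. $\square$

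**Remark**

The proof in [4] assumes that $(QP)$ is feasible, so Theorem 1 covers its setting. The equality of values also holds when $(SDQP)$ is infeasible, with the convention $\min\emptyset=+\infty$.

Indeed, minimizing $\|R\|$ instead of $\|\Phi\|$ then gives $q\neq0$ with $\langle q,R(Y)\rangle\ge\|q\|^2$ on $K$. Take $w^0=(\mu e,0,0)$ with $Q+\mu I\succ0$, so that $z_{w^0}$ is bounded below on $\mathbb R^n$. By (4) with $X=xx^t$, we have $z_{w^0+\tau q}\ge z_{w^0}+\tau\|q\|^2$ for every $\tau\ge0$. Hence $v(D)=+\infty$, and $v(C)=+\infty$ by Step 1.

**Example**

Duals of such relaxations are known to lack an optimal solution in some cases [13, Section 6.3.2]. The following instance shows that $(C)$ itself may lack one:

$$(E):\quad\text{Min}\ \left\{x_1x_3-x_2x_3\;:\;x_1+x_2-2x_3=0,\ x\in\{0,1\}^3\right\}.$$

Its feasible points are $0$ and $e$, both of value $0$.

Let $Y$ be feasible for the semidefinite relaxation. Constraint (2) reads $X_{1i}+X_{2i}=2X_{3i}$ for $i=1,2,3$, which gives $X_{11}+2X_{12}+X_{22}=4X_{33}$. For $d=(1,-1,0)^t$, constraints (1) and (3) then yield

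$$d^tXd=2X_{11}+2X_{22}-4X_{33}=2(x_1+x_2-2x_3)=0.$$

Since $X\succeq0$, we get $Xd=0$, so $f(Y)=X_{13}-X_{23}=0$. By Theorem 1, $v(C)=0$.

Now let $g_{\alpha,u}$ be convex. It vanishes at $0$ and $e$, so $g_{\alpha,u}(e/2)\le0$. For small $\varepsilon>0$, the point $e/2-\varepsilon d$ belongs to $\overline{\mathcal F}$ and

$$g_{\alpha,u}(e/2-\varepsilon d)=g_{\alpha,u}(e/2)-\varepsilon+(u_1+u_2)\varepsilon^2<0.$$

Thus every convex reformulation in the family has a negative bound, and neither $(C)$ nor $(D)$ attains its value. The existence of optimal parameters therefore cannot be added to Theorem 1 without a further hypothesis.

## 3 Existence of optimal parameters

The next result combines two known ideas. Tunçel [14] showed that the affine hull of the feasible points governs strict feasibility of semidefinite relaxations. The multipliers of (2) and (3) can absorb a projection onto the solutions of $Ax=b$; see [9, Lemma 3.1], where the formula is credited to Hou, Tang and Toh, and compare [6]. We include a direct proof.

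**Proposition 2.** *If $\mathcal F$ is nonempty and its affine hull is $V=\{x\in\mathbb R^n:Ax=b\}$, then $(D)$ and $(C)$ have optimal solutions.*

*Proof.* The value $v=v(SDQP)$ is finite, because the feasible set is nonempty and is bounded by (6). By Theorem 1 there are feasible solutions $(w_k,r_k)$ of $(D)$ with $r_k\to v$.

Choose an affine basis $x^0,\dots,x^d$ of $V$ in $\mathcal F$. Write the orthogonal projection onto $V$ as $\pi(x)=\sum_j\lambda_j(x)x^j$, where the $\lambda_j$ are affine functions with sum $1$. Let $T$ be the matrix with columns $(1,x^j)$, and put $N_k=T^tM(w_k,r_k)T\succeq0$. Then

$$z_{w_k}(\pi(x))=r_k+\lambda(x)^tN_k\lambda(x).$$

The diagonal entries of $N_k$ are $g(x^j)-r_k$, which are bounded. After passing to a subsequence, $N_k\to N\succeq0$.

The polynomials $z_w$ form a finite-dimensional affine space $Z$. This space is stable under adding an affine function times a component of $Ax-b$. For $z\in Z$,

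$$z(x)-z(\pi(x))=\nabla z\!\left(\tfrac{x+\pi(x)}2\right)^t(x-\pi(x)),$$

and $x-\pi(x)$ is a linear function of $Ax-b$. Hence $z\circ\pi\in Z$.

Since $Z$ is closed, it contains the limit $v+\lambda^tN\lambda$ of the polynomials $z_{w_k}\circ\pi$. Call this limit $z_{w^*}$. Then $z_{w^*}\ge v$ on $\mathbb R^n$, so $(w^*,v)$ is optimal for $(D)$ by (5). Theorem 1 gives an optimal solution of $(C)$. $\square$

The hypothesis holds for the three models studied in [4].

- The densest $k$-subgraph and graph bisection models have a single constraint $\sum_i x_i=k$, with $k$ an integer and $1\le k\le n-1$. Every difference of two unit vectors is a difference of two feasible points, and these differences span $\ker A$.
- The task allocation model has one such constraint, with $k=1$, on each of several disjoint blocks of variables. The same argument applies in each block.

## 4 Conclusion

We have proved the QCR theorem from one identity, (4), and one least-squares problem, without appealing to a duality, minimax or separation theorem. When the relaxation is feasible, the rescaled residual for any target below its value gives a convex reformulation whose bound reaches that target. The semidefinite value itself need not be reached. It is reached whenever the dual has an optimal solution, and in particular when the feasible 0-1 points affinely span the solutions of $Ax=b$.
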